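# Computing equilibrium in tree markets whose sinks own part of the network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg, Jain, Talwar and Vazirani computed the Fisher equilibrium of a tree network in which sinks spend fixed budgets on edge capacities. We ask what happens when the sinks also own some of the capacity and spend what it earns. We assume that every sink has some money and that part of every edge remains with an outside seller. If there is one source and every sink owns capacity only on its own route, we find an exact equilibrium by a *strongly polynomial algorithm that never lowers a price*. This is possible although the equilibria can form exponentially many connected components. Both hypotheses matter. With one source, the problem is PPAD-complete on a path if just *two* holdings lie off their owners' routes. With all holdings on their owners' routes, it is FIXP-complete on a path with a source at each end, the two directions sharing each capacity. For one source we also classify the complexity according to where holdings may lie relative to their owners.

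*Keywords:* Market equilibrium; Leontief exchange economy; Tree network; Strongly polynomial algorithm; PPAD; FIXP

## 1. Motivation

In the approach to rate control of Kelly, Maulloo and Tan [14], links charge prices and users buy flow along their routes. Garg, Jain, Talwar and Vazirani [8] studied this market on a tree. For one source they gave a strongly polynomial algorithm, which works upward from the leaves and both raises and lowers prices. For two sources they showed that prices can be irrational.

In their model all revenue goes to sellers who do not use the network. Suppose instead that the users helped to build the network, or hold bandwidth entitlements that they may resell. Their budgets then depend on the prices. *Does it matter, computationally, who owns the edges?*

The new market is an exchange economy with Leontief utilities, and such economies are hard in general [4,10]. On a tree the answer depends on where the holdings lie. The most natural case is that of users who own parts of their own routes. With one source, the money to be paid out of a subtree can then be settled before any price inside it is known. This gives an algorithm that works downward from the source and sets each price once.

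Two holdings off the route are enough for PPAD-completeness. A second source, which in Fisher's model still leaves a convex program, is enough for FIXP-completeness. Both hardness results hold even when the sinks own an arbitrarily small fraction of every edge.

## 2. Outline

Section 3 recalls the background, and Section 4 discusses earlier work. Section 5 defines the market. Section 6 reduces the single-source case to linear complementarity conditions. Section 7 gives the algorithm and Section 8 analyses it. Section 9 treats holdings off the route and multiple sources. Section 10 lists open questions.

## 3. Market equilibrium

### 3.1. Exchange economies

In an exchange economy each agent sells an endowment of goods and buys a best affordable bundle. Prices are in equilibrium if no good is over-demanded and every good of positive price is sold out. An agent has a *Leontief* utility if she needs goods in fixed proportions. A sink is such an agent, since it needs the same amount of each edge on its route.

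### 3.2. PPAD and FIXP

Consider a continuous map from a rational box to itself, given by an arithmetic circuit with rational constants. Call the circuit *piecewise linear* if it uses only addition, $\max$, $\min$ and multiplication by constants. We use the following results.

- **F1.** Finding an exact fixed point of a piecewise linear circuit is in PPAD. The output is rational and has polynomial size [6].
- **F2.** This problem is PPAD-hard already for maps of $[0,1]^2$ [16].
- **F3.** Finding a symmetric Nash equilibrium of a symmetric bimatrix game is PPAD-hard ([3]; see [16, Section 2.1]).
- **F4.** With multiplication and division allowed, the fixed point problem is in FIXP. Finding a Nash equilibrium of a three-player game is FIXP-complete [6]. Reductions for FIXP must recover each output coordinate as a rational affine function of one coordinate of the target solution.

## 4. Literature related to network and Leontief markets

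Three lines of work are relevant.

The first keeps budgets fixed. Jain and Vazirani [13] gave a strongly polynomial algorithm for single-source flow markets in general directed graphs. On trees, the fixed-budget problem can also be solved in near-linear time by resource allocation methods [7,12], and we claim no speedup in that case. These methods rest on a convex program for the equilibrium. Proposition 1 shows that our equilibrium sets need not even be connected.

The second concerns Leontief exchange economies. Ye [17] related a class of them to linear complementarity. Codenotti, Saberi, Varadarajan and Ye [4] encoded bimatrix games in that class. Garg, Mehta, Vazirani and Yazdanbod [10] proved FIXP-hardness for general Leontief utilities. We obtain these two levels of hardness with far more restricted preferences. Apart from one seller who wants money, every agent wants equal amounts of a prefix of one ordered list of goods (for PPAD), or of a prefix or a suffix (for FIXP).

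Polynomial algorithms are known for a fixed number of goods [5], for a fixed number of agents [10], and for a class derived from Fisher markets with piecewise Leontief utilities [9]. We know of no earlier result that covers the markets of Theorem 1. Rank-one games [1] are a precedent for efficient computation in spite of disconnected equilibria.

The third supplies techniques. An edge of a single-source tree can be viewed as a firm that converts flow at one vertex into flow at the next. Garg and Vazirani [11] obtained rationality and PPAD membership for markets with such firms, under their existence conditions, by writing the equilibrium conditions in terms of money. Section 6 adapts that idea. Our subroutine is prune and search in the manner of Megiddo [15], as applied to trees by Carlson and Eppstein [2]. Closing an acyclic computation with two feedback variables is Mehta's idea [16]. The new ingredients are the downward algorithm and the simulation of circuits on a path.

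## 5. Problem statement

We are given a tree with $n$ edges and capacities $c_e$. Each sink $i$ has

- a *route* $P_i$, the nonempty path from its source to its own vertex;
- money $m_i>0$;
- an amount $w_{ie}\ge 0$ of each edge $e$, called a *holding* when it is positive.

All data are rational, and sinks may sit at internal vertices. All routes through an edge share its capacity, whatever their direction. We assume throughout that

$$o_e:=c_e-\sum_i w_{ie}>0\qquad\text{for every edge } e.$$

The amount $o_e$ belongs to an outside seller who wants only money. With money counted as a good, this is a Leontief exchange economy. The market of [8] is the case $w=0$.

At prices $p\ge0$, the income and flow of sink $i$, and the flow on edge $e$, are

$$I_i=m_i+\sum_e w_{ie}p_e,\qquad f_i=\frac{I_i}{\sum_{e\in P_i}p_e},\qquad f_e=\sum_{i:\,e\in P_i}f_i .$$

The vector $p$ is an *equilibrium* if

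1. every route has positive price;
2. $f_e\le c_e$ for every edge $e$;
3. $f_e=c_e$ whenever $p_e>0$.

Put $M=\sum_i m_i$. Since $\sum_e p_ef_e=\sum_i I_i$, every equilibrium satisfies

$$\sum_e o_ep_e=M. \tag{1}$$

A holding $w_{ie}$ is *on-route* if $e\in P_i$. When there is one source, we root the tree there. A holding is then *downstream* if $e$ lies in the subtree below the vertex of $i$, and *lateral* if it is neither on-route nor downstream.

**Lemma 1.** *For any number of sources, an equilibrium exists and computing one is in FIXP.*

**Proof.** Choose $U>M/\min_e o_e$ and $0<\delta<\min\{U,\ \min_i m_i/\max_e c_e\}$. Define flows $\tilde f$ as above, but replace each route price by its maximum with $\delta$. By Brouwer's theorem the map

$$p_e\mapsto\min\{U,\max\{0,\ p_e+\tilde f_e-c_e\}\}$$

has a fixed point in $[0,U]^n$. We show that every fixed point is an equilibrium.

If a route cost less than $\delta$, its edges would have $\tilde f_e>c_e$ and hence $p_e=U>\delta$, a contradiction. So $\tilde f=f$. Next, $p_e>0$ implies $f_e\ge c_e$. Hence $\sum p_ec_e\le\sum p_ef_e=\sum I_i$, that is, $\sum o_ep_e\le M$. Thus every $p_e<U$, which implies $f_e\le c_e$. ∎

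## 6. Complementarity and equilibrium

In Sections 6–8 there is one source. Write $a\prec e$ if edge $a$ is strictly below edge $e$. Let $C(e)$ be the set of child edges of $e$, and $S_e$ the set of sinks whose routes contain $e$. Let $\pi_e$ be the price of the path from the source through $e$. Define the affine function

$$s_e(p)=c_e\pi_e+\sum_{a\prec e}c_ap_a-\sum_{i\in S_e}I_i .$$

Call $p\ge0$ *balanced* if $s_e\ge0$ and $p_es_e=0$ for every $e$.

Suppose that $\pi_e=0$, and let $A$ consist of the highest edges of positive price below $e$. The definition gives

$$s_e=\sum_{a\in A}s_a-\sum_{i\in S_e\setminus\bigcup_{a\in A}S_a}I_i. \tag{2}$$

**Lemma 2.** *Every equilibrium is balanced. A balanced vector satisfies all the equilibrium conditions, except possibly $f_e\le c_e$ on edges with $\pi_e=0$.*

**Proof.** When all routes have positive price, the sinks of $S_e$ spend $f_e\pi_e+\sum_{a\prec e}f_ap_a$. Hence

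$$s_e=(c_e-f_e)\pi_e+\sum_{a\prec e}(c_a-f_a)p_a. \tag{3}$$

At an equilibrium the last sum vanishes, which proves the first claim.

Now let $p$ be balanced. If a route with last edge $e$ had price zero, (2) would give $s_e<0$. So (3) applies. We show by induction from the leaves that $s_e=(c_e-f_e)\pi_e$. If this holds for all $a\prec e$, then $p_a>0$ forces $f_a=c_a$, so the last sum in (3) vanishes. The second claim follows from this identity. ∎

**Lemma 3.** *With one source and arbitrary holdings, there is a rational equilibrium of polynomial size, and finding one is in PPAD.*

**Proof.** For $0<\delta\le1$, add a sink with money $\delta$ and no holdings at the lower end of every edge. By Lemma 2, every balanced vector of this perturbed market has all $\pi_e>0$ and is an equilibrium of it.

Take $U>(M+n)/\min_e o_e$. In the perturbed market, consider a fixed point of the piecewise linear map $p_e\mapsto\min\{U,\max\{0,p_e-s_e\}\}$. Every edge of positive price has $s_e\le0$. By (2), so does every edge at the source. Summing over the edges at the source gives $\sum o_ep_e\le M+n\delta$. Hence all $p_e<U$, and $p$ is balanced. By F1, finding this $p$ is in PPAD.

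It remains to remove the perturbation. Let $Z$ be the support of $p$. Consider the pairs $(q,\delta')\in[0,U]^n\times[0,1]$ such that $q$ vanishes off $Z$ and, under perturbation $\delta'$, all $s_e(q)\ge0$ with equality on $Z$. They form a polytope whose description has polynomial size, uniformly in $Z$. The minimum of $\delta'$ on it is therefore zero or at least $2^{-L}$, where $L$ is a fixed polynomial in the input size.

Start with $\delta=2^{-L-1}$. Linear programming then finds a point $(p^*,0)$ of the polytope. The vector $p^*$ is balanced in the original market, so all routes have positive price. Every other point of the segment from $(p^*,0)$ to $(p,\delta)$ is an equilibrium of a perturbed market. By continuity the flows at $p^*$ respect all capacities, so $p^*$ is an equilibrium. ∎

## 7. The algorithm

Assume now that all holdings are on-route. Write $m(S)=\sum_{i\in S}m_i$, and put $W_{ea}=\sum_{i\in S_a}w_{ie}$ for $a\prec e$. Define

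$$y_a(p)=\sum_{a'\preceq a}o_{a'}p_{a'},\qquad b_a(p)=m(S_a)+\sum_{e\succ a}(W_{ea}-c_a)\,p_e .$$

Every sink holding an edge $a'\preceq a$ belongs to $S_a$, and the sinks of $S_a$ hold only edges comparable with $a$. Therefore

$$s_a=y_a-b_a. \tag{4}$$

Here $y_a$ is the money collected by the outside seller on $a$ and below it. The number $b_a$ depends only on prices above $a$. Balance requires $y_a\ge b_a$, with equality if $p_a>0$.

Define recursively, with an empty sum equal to zero,

$$G_e(p)=\max\Big\{b_e(p),\ \sum_{a\in C(e)}G_a(p)\Big\}.$$

Equivalently, $G_e$ is the maximum of $\sum_{a\in A}b_a$ over antichains $A$ of edges $a\preceq e$. The empty antichain is allowed, so $G_e\ge0$.

When the algorithm reaches $e$, it has committed to collect exactly $G_e$ for the outside seller on $e$ and below it. It chooses $p_e$ so that the revenue $o_ep_e$ and the commitments passed to the children add up to this amount.

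**Algorithm 1: Equilibrium for on-route holdings**

1. Set $p\leftarrow0$.
2. For each edge $e$, taking parents before children:
   - Define, for $t\ge0$,
   $$h_e(t)=o_et+\sum_{a\in C(e)}G_a(p+t\mathbf 1_e)-b_e(p).$$
   - If $h_e(0)\le0$, set $p_e$ to the largest zero of $h_e$, found by **raise-price**. Otherwise leave $p_e=0$.
3. Return $p$.

Here $\mathbf 1_e$ is the unit vector of $e$. The function $h_e$ is convex and piecewise linear. It tends to infinity because $o_e>0$ and $G_a\ge0$. So if $h_e(0)\le0$, then $\{t\ge0:h_e(t)\le0\}$ is an interval $[0,t^*]$, and $t^*$ is the required zero.

Let $D\le n$ be the depth of the tree, and let $N$ be the number of sinks plus the number of holdings.

**Theorem 1.** *With one source and on-route holdings, Algorithm 1 computes an exact equilibrium. It uses $O(nD+N)$ arithmetic operations and comparisons, on numbers of polynomial size. Each price is raised at most once and is never lowered.*

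### 7.1. Subroutine raise-price

We represent $\max\{0,h_e\}$ by a rooted tree of expressions. Each node $u$ carries two affine functions $\alpha_u,\beta_u$ of $t$ and has the value

$$V_u=\max\Big\{\alpha_u,\ \beta_u+\sum_{v\text{ child of }u}V_v\Big\}.$$

Initially the nodes are the edges $a\preceq e$. The root has $\alpha=0$ and $\beta=o_et-b_e(p)$. Every other node $a$ has $\alpha=b_a(p+t\mathbf 1_e)$ and $\beta=0$.

We maintain a closed interval $J\ni t^*$, initially $[0,\infty)$, on which the root value equals $\max\{0,h_e\}$. For $t\in J$, the root value is zero exactly when $t\le t^*$. There are two simplifications.

- **Leaf.** If the order of $\alpha_u$ and $\beta_u$ is fixed on $J$ for a leaf $u$, add the larger to the parent's $\beta$ and delete $u$.
- **Chain.** If $v$ is the only child of $u$, and the order of $\alpha_u$ and $\beta_u+\alpha_v$ is fixed on $J$, merge $u$ and $v$. The new $\alpha$ is the larger of these two functions, and the new $\beta$ is $\beta_u+\beta_v$.

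A round on $k\ge2$ nodes first selects at least $k/4$ compatible simplifications. If there are at least $k/4$ leaves, it selects all leaves. Otherwise more than $k/2$ nodes have exactly one child, and it selects those whose depth has the more frequent parity.

Each selected simplification compares two affine functions. Among their crossing points in the interior of $J$, if there are any, take the median. Evaluate the root there and shrink $J$ to the side containing $t^*$. At least half of the selected simplifications now apply, and we perform them.

When one node remains, we read off $t^*$ as the largest point of $J$ at which its value is zero.

## 8. Analysis

Lemmas 4–6 prove Theorem 1.

**Lemma 4.** *The output of Algorithm 1 is balanced.*

**Proof.** Let $\gamma_e$ be the value of $G_e$ just before $e$ is processed. For $a\in C(e)$, the function $G_a$ depends only on prices of edges comparable with $a$. None of these changes between the end of the step for $e$ and the start of the step for $a$. We claim that

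$$\gamma_e=o_ep_e+\sum_{a\in C(e)}\gamma_a .$$

If $h_e(0)>0$, then $p_e=0$ and the maximum defining $G_e$ is attained by the sum. If $h_e(0)\le0$, then $\gamma_e=b_e$ and the claim is the equation $h_e(p_e)=0$.

Induction from the leaves now gives $y_e=\gamma_e$ at the final prices. The value $b_e$ is already final when $e$ is processed. By (4), $s_e=\gamma_e-b_e\ge0$, with equality whenever $p_e>0$. ∎

**Lemma 5.** *The output is an equilibrium.*

**Proof.** We prove $f_e\le c_e$ by induction from the leaves. By Lemmas 2 and 4, only the case $\pi_e=0$ needs an argument.

In that case, all edges comparable with $e$ had price zero when $e$ was processed. Thus $h_e(t)$ is the maximum, over antichains $A$ strictly below $e$, of

$$\Big(\sum_{a\in A}m(S_a)-m(S_e)\Big)+\Big(o_e+\sum_{a\in A}(W_{ea}-c_a)\Big)t .$$

All the constant terms are nonpositive, so $h_e(0)\le0$. The algorithm took the largest zero and obtained $p_e=0$. Hence $h_e(t)>0$ for all $t>0$, and some $A$ has constant term zero and positive slope.

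Every sink has positive money, so the sets $S_a$, $a\in A$, partition $S_e$. The slope is therefore $c_e-\sum_{a\in A}c_a$. By induction,

$$f_e=\sum_{a\in A}f_a\le\sum_{a\in A}c_a<c_e .\qquad∎$$

**Lemma 6.** *Algorithm 1 uses $O(nD+N)$ operations on numbers of polynomial size.*

**Proof.** Let $n_e$ be the number of edges $a\preceq e$. With linear-time median selection, a round of **raise-price** on $k$ nodes takes $O(k)$ operations and removes at least $k/8$ nodes. So the subroutine takes $O(n_e)$ operations.

The numbers $W_{ea}$ are subtree sums. We compute them, and update the $b_a$, in time proportional to $n_e$ plus the number of holdings in $e$. Initialization takes $O(n+N)$ operations, and $\sum_e n_e\le nD$.

For the sizes, multiply all data by a common denominator, which does not change the prices. Each positive price is the zero of an affine function whose slope is a nonzero integer of polynomial size. Its constant term is an integer combination of $1$ and earlier prices. So the product of these at most $n$ slopes is a common denominator for all prices, and (1) bounds their magnitudes. Each affine function in the subroutine is a sum of $O(n)$ initial ones, and evaluations take place at crossing points of such functions. ∎

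### 8.1. Multiple equilibria

Without holdings, equilibrium route prices are unique [8]. On-route holdings destroy this property.

**Proposition 1.** *With one source, on-route holdings and depth three, a market with $2k+1$ edges can have at least $2^k$ connected components of equilibria. In this class it is NP-hard to decide whether some equilibrium assigns a given price to a given edge.*

**Proof.** Take positive integers $a_1,\dots,a_k$. One edge, the trunk, leaves the source. It has capacity $1+3\sum a_j$, and a sink with money $2$ sits at its lower end.

For each $j$, attach below the trunk a path $e_j,e_j'$ with capacities $3a_j,2a_j$. The sink between these two edges has money $a_j$ and holds $2a_j$ units of $e_j$. The sink at the bottom has money $6a_j$. We claim that the equilibrium trunk prices are exactly the numbers

$$q=\frac{X+2}{X+1},\qquad X=\sum_{j\in Y}a_j,\quad Y\subseteq\{1,\dots,k\}.$$

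In an equilibrium $q>0$, so the trunk is saturated. Its own sink must then receive flow at least $1$, so $q\le2$. Let $Y=\{j:p_{e_j}=0\}$. For $j\notin Y$, the edge $e_j$ carries $3a_j$. For $j\in Y$, the edge $e_j'$ must have positive price because $6a_j/q>2a_j$, so $e_j$ carries $2a_j+a_j/q$. Saturation of the trunk reads $(X+2)/q=X+1$.

Conversely, given $Y$, take this $q\in(1,2]$. Price $(e_j,e_j')$ at $(0,3-q)$ for $j\in Y$, and at $(q-1,4-2q)$ otherwise. The bottom sinks receive $2a_j$, and the middle sinks receive $a_j/q$ and $a_j$ respectively. This is an equilibrium.

The choice $a_j=2^j$ gives exactly $2^k$ trunk prices. General $a_j$ give a reduction from Subset Sum. ∎

## 9. Holdings off the route and multiple sources

**Theorem 2.** *With one source, finding an equilibrium is*

- *(a) solvable in strongly polynomial time if all holdings are downstream;*
- *(b) PPAD-complete if all holdings are lateral, even at depth two;*
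- *(c) PPAD-complete on a path, even if two holdings are downstream and all others are on-route.*

There are seven nonempty sets of permitted kinds of holding. By Theorems 1 and 2, "on-route only" and "downstream only" are strongly polynomial, and the other five are PPAD-complete.

**Theorem 3.** *Finding an equilibrium is FIXP-complete on a path with a source at each end, even if all capacities are equal and all holdings are on-route.*

In all three hardness statements, the sinks may be required to hold at most an $\varepsilon$ fraction of each edge, for any fixed $\varepsilon>0$. Membership in the two classes follows from Lemmas 1 and 3.

### 9.1. Downstream and lateral holdings

**Proof of Theorem 2(a).** Here the upward method of [8] survives. We define thresholds $\theta_e\ge0$ from the leaves upward.

Suppose the thresholds below $e$ are known. For $\lambda>0$, set $\pi_e=\lambda$, and set $\pi_a=\max\{\pi_{a'},\theta_a\}$ for each $a\prec e$ with parent edge $a'$. Every resulting price $p_a$ is continuous and nonincreasing in $\lambda$. The sinks of $S_e$ hold only edges below $e$, so their total flow is a function $F_e(\lambda)$. It satisfies

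$$F_e(\lambda)=\frac1\lambda\sum_{i:\ P_i\text{ ends with }e}I_i+\sum_{a\in C(e)}F_a(\max\{\lambda,\theta_a\}).$$

By induction, $F_e$ is continuous and nonincreasing, and tends to zero as $\lambda\to\infty$. Put $\theta_e=\inf\{\lambda>0:F_e(\lambda)\le c_e\}$. If $\theta_e>0$, then $F_e(\theta_e)=c_e$.

Finally, let $\pi_e$ be the largest threshold on the path from the source through $e$. If a route ends with $e$, then $\theta_e>0$, so all routes have positive price. If $\pi_e>0$, then $f_e=F_e(\pi_e)\le c_e$. Equality holds when $p_e>0$, since then $\pi_e=\theta_e$. If $\pi_e=0$, then $f_e=\lim_{\lambda\downarrow0}F_e(\lambda)\le c_e$. So these prices are an equilibrium.

The recursion shows that $\lambda F_e(\lambda)$ is piecewise affine, with breakpoints among the earlier thresholds. Scanning its at most $n$ pieces and solving one linear equation finds $\theta_e$. For integer data, each piece is an integer combination of $1$, $\lambda$ and earlier thresholds, with coefficients of polynomial size. The size argument of Lemma 6 therefore applies. ∎

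**Proof of Theorem 2(b).** Let $B$ be a positive square matrix. Consider the problem of finding $z\ge0$ with $(Bz)_j\ge1$ for all $j$, and equality whenever $z_j>0$. After normalization, $z$ is a symmetric equilibrium of the symmetric game with cost matrix $B$. So the problem is PPAD-hard by F3. Rescaling the variables, we may assume $B_{jj}=1$.

For each $j$, attach to the source a path $e_j,e_j'$ with capacities $L+1,L$. The middle sink has money $1$ and holds $B_{jl}$ units of $e_l'$ for each $l\ne j$. The bottom sink has money $2L$. Choose $L$ so large that the holdings form as small a fraction of each edge as required.

In an equilibrium, let $q_j>0$ and $z_j$ be the prices of $e_j$ and $e_j'$. The middle sink has income $I_j=1+(Bz)_j-z_j$.

If $z_j>0$, the two sinks receive flows $1$ and $L$. Then $q_j=I_j$ and $q_j+z_j=2$, so $(Bz)_j=1$. If $z_j=0$, their flows are at least $1$ and at most $L$. Then $I_j\ge q_j\ge2$, so $(Bz)_j\ge1$. ∎

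### 9.2. Gates on a path

Write $[z]=\min\{1,\max\{0,z\}\}$. A *gate system* has values $x_1,\dots,x_k\in[0,1]$. Put $n=3k+3$. Each gate $g$ is of one of three kinds, with rational coefficients.

- An *affine gate* requires $x_g=[A]$, where $A$ is an affine function of earlier values. If $A=(1+x_{g'})/3$, we call it a *display* of $g'$.
- A *feedback gate* names a later display $g'$ and requires $x_g=3x_{g'}-1$. It thus copies the displayed gate.
- A *reciprocal gate* has an affine function $u$ of earlier values. If $|u|\le1/(2n)$, it requires $2x_g-1=(n-3g)u/(1+u)$. In that case $1/(1+u)$ is an affine function of $x_g$.

**Lemma 7.** *Given a gate system and a rational $\varepsilon>0$, one can construct in polynomial time a market on a path with $n$ edges, of either of the following forms:*

- *(i) a source at each end, equal capacities, and only on-route holdings;*
- *(ii) provided there is no reciprocal gate, one source, one downstream holding per feedback gate, and otherwise only on-route holdings.*

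*The sinks hold at most an $\varepsilon$ fraction of each edge. Every equilibrium gives a solution of the system in which $x_g=p_{3g}/2$ for each display $g$.*

**Proof.** Number the vertices $0,\dots,n$, and let edge $j$ join $j-1$ to $j$. Put

$$\pi_j=p_1+\dots+p_j,\qquad \sigma_j=p_{j+1}+\dots+p_n .$$

The construction will force $\sum p_j=n$. Vertex $j=3g$ is the *core* of gate $g$. All other interior vertices are *walls*. A wall $j$ will keep $\pi_j$ close to $j$, so that each core is confined between its two neighbours. We read the value of gate $g$ as

$$x_g=\tfrac12\,(p_j+j+1-\pi_{j+1}),\qquad j=3g. \tag{5}$$

Through (5), the functions $A$ and $u$ of a gate become affine in the prices to the left of its core. Give core $j$ the *target*

$$t_j=j-1+2A,\qquad t_j=j-3+3p_{3g'},\qquad\text{or}\qquad t_j=\frac{j+nu}{1+u},$$

for an affine, feedback or reciprocal gate respectively. The last target is used only when $|u|\le1/(2n)$.

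*Step 1: local functions.* We assign affine functions $\ell_j,r_j$ of the prices to each interior vertex. In form (ii) there is no $r_j$.

| Vertex $j$ | $\ell_j$ in (i) | $r_j$ in (i) | $\ell_j$ in (ii) |
|---|---|---|---|
| wall | $Hj/n$ | $H(n-j)/n$ | $H(j-\pi_j)$ |
| affine core | $t_j-\pi_j$ | $0$ | $t_j-\pi_j$ |
| feedback core | $0$ | $n-\sigma_j-t_j$ | $t_j-\pi_j$ |
| reciprocal core | $j+nu$ | $n-j$ | not used |

The constant $H$ is chosen below. Put $Q_j=\ell_j\sigma_j-r_j\pi_j$ in (i), and $Q_j=\ell_j$ in (ii). When $\sum p_j=n$,

$$Q_j=H(j-\pi_j)\ \text{ at a wall},\qquad Q_j=\kappa_j(t_j-\pi_j)\ \text{ at a core}. \tag{6}$$

In (i), $\kappa_j$ is $\sigma_j$, $\pi_j$ or $n(1+u)$ for the three kinds of core. In (ii), $\kappa_j=1$.

Sinks need positive money, so we adjust the functions at the cores. Add $(1-\ell_j(0))(1-p_1)$ to $\ell_j$. In (i), also add $(1-r_j(0))(1-p_n)$ to $r_j$. All functions now have positive constant terms. From here on, $Q_j$ is formed from the adjusted functions, and (6) remains valid at the cores provided $p_1=p_n=1$.

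Compute $\Lambda>0$ that bounds $\sum_{\text{cores}}|Q_j|$ on $\{p\ge0:\sum p_j=n\}$. This bound does not involve $H$. Set $H=3\Lambda$.

*Step 2: the market.* Let $K$ exceed the absolute values of all coefficients of the $\ell_j$ and $r_j$. At each interior vertex $j$, place a sink with source $0$ and income $\ell_j+K\pi_j$. In (i), also place a sink with source $n$ and income $r_j+K\sigma_j$.

The constant term of an income is the sink's money, and the other coefficients are its holdings. These are nonnegative. They are on-route, except that in (ii) a feedback core holds three units of the downstream edge $3g'$.

Set $c_j=c$ in (i), and $c_j=c+(n-j)K$ in (ii). Add one sink with the whole path as its route, starting from source $0$. Choose its holdings so that all $o_j$ equal one number $o$, and its money so that $M=no$. This is possible if first $o$ and then $c$ are large enough. Increasing both by the same amount leaves all holdings unchanged, and so achieves the bound $\varepsilon$. All numbers have polynomial size.

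*Step 3: the walls separate.* Consider an equilibrium. By (1), $\sum p_j=n$. All routes have positive price, so $p_1>0$, and in (i) also $p_n>0$. Let $z_j=f_j-c_j\le0$ be the excess flow on edge $j$. Comparing the flows on the two edges at an interior vertex gives

$$z_j-z_{j+1}=\frac{Q_j}{\pi_j\sigma_j}\ \text{ in (i)},\qquad z_j-z_{j+1}=\frac{Q_j}{\pi_j}\ \text{ in (ii)}.$$

A *block* is a maximal run of interior vertices joined by edges of price zero. On a block, $\pi_j$ has a constant value $\pi$, and the denominators above are constant and positive. The edge to the left of a block has positive price, so its excess is zero. Hence every prefix sum of the $Q_j$ in a block is nonnegative.

If $p_n=0$ in (ii), the last block has $\pi=n$ and contains the wall $n-1$. Its sum is at most $-H+\Lambda<0$, which is impossible. So $p_n>0$ in both forms. Every block therefore has sum zero, and its suffix sums are nonpositive.

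Suppose that a block has first wall $j_1$ and last wall $j_2>j_1$. The prefix ending at $j_1$ gives $H(j_1-\pi)\ge-\Lambda$. The suffix starting at $j_2$ gives $H(j_2-\pi)\le\Lambda$. Together they imply $H\le2\Lambda$, a contradiction. Thus every block contains at most one wall.

A wall $j$ that is a block by itself has $\pi_j=j$. This applies to $1$ and $n-1$, whose interior neighbours are walls. Hence $p_1=p_n=1$, and (6) holds at the cores.

*Step 4: the gates are satisfied.* Let $j=3g$. The vertices $j\pm1$ and $j\pm2$ are walls, so there are three cases. In each, the assertion about $t_j$ assumes $\kappa_j>0$.

- The vertices $j-1,j,j+1$ are separate blocks. Then $\pi_{j\pm1}=j\pm1$ and $x_g=p_j/2\in(0,1)$. Also $t_j=\pi_j$.
- The blocks are $\{j-1,j\}$ and $\{j+1\}$. Then (5) gives $x_g=0$. From $Q_{j-1}\ge0\ge Q_j$ we get $t_j\le\pi_j\le j-1$.
- The blocks are $\{j-1\}$ and $\{j,j+1\}$. Then (5) gives $x_g=1$. From $Q_j\ge0\ge Q_{j+1}$ we get $t_j\ge\pi_j\ge j+1$.

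So all values lie in $[0,1]$, and

$$x_g=\big[(t_j-j+1)/2\big]\qquad\text{whenever }\kappa_j>0 .$$

Affine and feedback cores always have $\kappa_j>0$. The affine gates are therefore satisfied. A display has its value in $[1/3,2/3]$, so the first case applies to it and $x_g=p_{3g}/2$. Substituting this into the feedback targets shows that the feedback gates are satisfied.

Finally, for a reciprocal gate with $|u|\le1/(2n)$, we have $\kappa_j>0$ and $t_j-j=(n-j)u/(1+u)\in[-1,1]$. So $2x_g-1=t_j-j$, as required. ∎

### 9.3. Two holdings off the route

**Proof of Theorem 2(c).** Take a piecewise linear circuit for a map $F$ of $[0,1]^2$ to itself, with minima rewritten as maxima. Compute a number $R$, of polynomial size, that bounds the absolute values of all its wires on the square.

Represent the two inputs by feedback gates. We express each wire as an affine function of gate values. Sums and multiplications by constants need no gate. A maximum needs one affine gate, because

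$$\max\{\alpha,\beta\}=\beta+2R\,\big[(\alpha-\beta)/(2R)\big]\qquad(|\alpha|,|\beta|\le R).$$

Compute the two outputs by affine gates, display them, and feed them back to the inputs. All coefficients have polynomial size, and every solution of this system gives a fixed point of $F$. Lemma 7(ii) and F2 complete the proof. ∎

### 9.4. Two sources

**Proof of Theorem 3.** We first show that gate systems can multiply. Let $\xi$ be an affine function of earlier values with $|\xi|\le1$, and put $u=\xi/(2n)$. Two reciprocal gates provide $1/(1+u)$ and $1/(1-u)$, and hence

$$u'=\frac12\Big(\frac1{1+u}+\frac1{1-u}\Big)-1=\frac{u^2}{1-u^2}\in\Big[0,\frac1{2n}\Big].$$

A third provides $1/(1+u')=1-u^2$. Thus $\xi^2$ is an affine function of a gate value. The product of $x,x'\in[0,1]$ is then obtained from

$$xx'=\Big(\frac{x+x'}2\Big)^2-\Big(\frac{x-x'}2\Big)^2 .$$

The number of gates does not depend on the coefficients, so $n$ can be fixed before they are chosen.

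Now take a three-player game in which each player has at least two strategies. Use variables $x_{ia}\in[0,1]$ for player $i$ and strategy $a$, and $v_i\in[0,1]$ for each player. The payoff of $a$ to $i$ is a bilinear form in the other players' variables. Let $\phi_{ia}(x)$ be $1/2$ plus $\eta$ times this form, with $\eta>0$ so small that $0<\phi_{ia}<1$ on the whole cube. Consider the equations

$$x_{ia}=\big[x_{ia}+\phi_{ia}(x)-v_i\big],\qquad v_i=\Big[v_i+\sum_a x_{ia}-1\Big]. \tag{7}$$

If $v_i=0$, then all $x_{ia}=1$, which contradicts the second equation. If $v_i=1$, then all $x_{ia}=0$, which also contradicts it. So $0<v_i<1$ and $\sum_ax_{ia}=1$. If $x_{ia}>0$ and $a'\ne a$, then $x_{ia'}<1$, and therefore $\phi_{ia}\ge v_i\ge\phi_{ia'}$. Hence every solution of (7) gives a Nash equilibrium.

Represent the variables by feedback gates. Compute the products and then the right-hand sides of (7), display the latter, and feed them back. Apply Lemma 7(i). In every equilibrium of the resulting market, each probability $x_{ia}$ equals $\frac32p_{3g}-1$ for its display $g$. This is a reduction of the kind required in F4. ∎

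## 10. Discussion

On a single-source tree, downstream holdings can be handled from the leaves upward and on-route holdings from the source downward. Allowing both lets prices influence one another in both directions, and the problem becomes PPAD-complete.

Three cases remain open. The first is a single-source market with exactly one holding off the route, which lies between Theorems 1 and 2(c). The second is a market with on-route holdings and two sources whose routes cross every edge in the same direction, as in the irrational example of [8]. Our proof of Theorem 3 uses opposite directions. The third is a network owned entirely by its sinks. Both our existence proof and our algorithm use $o_e>0$, and we do not know the complexity of deciding existence when there is no outside money and all holdings are on-route.

## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni, B. von Stengel, Fast algorithms for rank-1 bimatrix games, Operations Research 69 (2021).

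[2] J. Carlson, D. Eppstein, The weighted maximum-mean subtree and other bicriterion subtree problems, in: Proceedings of SWAT, 2006.

[3] X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, Journal of the ACM 56 (2009).

[4] B. Codenotti, A. Saberi, K. Varadarajan, Y. Ye, Leontief economies encode nonzero sum two-player games, in: Proceedings of SODA, 2006.

[5] N.R. Devanur, R. Kannan, Market equilibria in polynomial time for fixed number of goods or agents, in: Proceedings of FOCS, 2008.

[6] K. Etessami, M. Yannakakis, On the complexity of Nash equilibria and other fixed points, SIAM Journal on Computing 39 (2010).

[7] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Mathematics of Operations Research 5 (1980).

[8] D. Garg, K. Jain, K. Talwar, V.V. Vazirani, A primal-dual algorithm for computing Fisher equilibrium in the absence of gross substitutability property, Theoretical Computer Science 378 (2007) 143–152.

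[9] J. Garg, Market equilibrium under piecewise Leontief concave utilities, Theoretical Computer Science 703 (2017).

[10] J. Garg, R. Mehta, V.V. Vazirani, S. Yazdanbod, Settling the complexity of Leontief and PLC exchange markets under exact and approximate equilibria, in: Proceedings of STOC, 2017. For the hardness result see also arXiv:1411.5060.

[11] J. Garg, V.V. Vazirani, On computability of equilibria in markets with production, in: Proceedings of SODA, 2014. arXiv:1308.5272.

[12] D.S. Hochbaum, S.-P. Hong, About strongly polynomial time algorithms for quadratic optimization over submodular constraints, Mathematical Programming 69 (1995).

[13] K. Jain, V.V. Vazirani, Eisenberg–Gale markets: Algorithms and game-theoretic properties, Games and Economic Behavior 70 (2010).

[14] F.P. Kelly, A.K. Maulloo, D.K.H. Tan, Rate control for communication networks: Shadow prices, proportional fairness and stability, Journal of the Operational Research Society 49 (1998).

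[15] N. Megiddo, Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems, SIAM Journal on Computing 12 (1983).

[16] R. Mehta, Constant rank bimatrix games are PPAD-hard, in: Proceedings of STOC, 2014. arXiv:1402.3350.

[17] Y. Ye, Exchange market equilibria with Leontief's utility: Freedom of pricing leads to rationality, in: Proceedings of WINE, 2005.
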